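\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{Jensen-type inequalities for contractions\\ and exact interpolation of $L^p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
Consider finitely many weighted $L^p$ spaces over a $\sigma$-finite measure space, with exponents in $[1,\infty]$. We prove that a function $X$ is the image of a function $Y$ under a linear operator that contracts all of these norms if and only if $X$ and $Y$ satisfy a family of Jensen-type inequalities indexed by finite-dimensional affine subspaces. No constant is lost, so this describes all exact interpolation spaces. For positive operators on $L^p$ and $L^\infty$ the test functions are the $p$th powers of non-negative convex functions that vanish at $0$, which characterizes the $\alpha,[a,b]$-concave stochastic orders. We also represent all exact interpolation functions of power $p<\infty$, the $L^p$ analogue of operator monotone functions. Finally, for $1\le p\le q\le\infty$, we show that all weighted couples $(L^p,L^q)$ are exact Calder\'on couples precisely when $(p,q)$ is $(1,1)$, $(1,\infty)$, $(2,2)$ or $(\infty,\infty)$. The case $p=q$ answers a question of Ameur.
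\end{quote}

\noindent{\small Keywords: Jensen's inequality, $(p,a,b)$-convex functions, stochastic orders, exact interpolation, Calder\'on couples, operator monotone functions.}

\section{Introduction}

Let $Y\ge0$ be a random variable with $0<\|Y\|_p<\infty$ and let $f(x)=(x-t)_+^p$, where $t\ge0$ and $1\le p<\infty$. Minkowski's inequality gives $\E f(Y)\ge f(\|Y\|_p)$. For an integer $p\ge2$, mixing over $t$ yields the Jensen-type inequality of \citet{light} for $(p-1,0,b)$-convex functions. This inequality can be read as a statement about an operator. We have $\|Y\|_p=TY$, where
\begin{equation}\label{rankone}
TU:=\E(UY^{p-1})/\|Y\|_p^{p-1},
\end{equation}
and $T$ increases neither the $L^p$ norm nor the $L^\infty$ norm. For $p=1$, inequalities of this kind have a well-known converse. One has $\E f(|X|)\le\E f(|Y|)$ for all increasing convex $f$ exactly when $X=TY$ for some operator $T$ that contracts both $L^1$ and $L^\infty$. This is the theorem of \citet{hlp}, in the form given to it by \citet{calderon} and \citet{mityagin}. We ask which Jensen-type inequalities play the same role for other exponents.

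For two weighted spaces $L^p$ and $L^q$ the answer has long been known \emph{up to a constant}. If Peetre's $K$-functional of $X$ is dominated by that of $Y$, then $X=TY$ for an operator whose two norms are bounded by a constant \citep{ls,sedaev,cwikel,sparr}. \citet{ovchinnikov} describes the orbits, again up to a constant, when the exponents of the source and the target differ. The constant is known to be $1$ for $(p,q)=(1,\infty)$, for $(\infty,\infty)$, for $(1,1)$ \citep{ss}, and for $(2,2)$ \citep{ameur03}. To our knowledge, no exact criterion was available for any other pair of exponents.

Our main result, Theorem \ref{main}, is an exact criterion for any finite number of weighted spaces with exponents in $[1,\infty]$. For the unweighted pair $L^p,L^q$ with $p,q<\infty$ it says that $X=TY$ for a linear contraction $T$ of both spaces if and only if $\int f(|X|)\le\int f(|Y|)$ for every function of the form
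\[
f(x)=\min_{(a,b)\in A}\big(x^p|a|_p^p+x^q|b|_q^q\big),\qquad A\text{ an affine subspace of }\R^N\times\R^N,\quad N\ge1.
\]
For positive operators, affine subspaces are replaced by closed convex sets. The $K$-functional corresponds to lines in $\R\times\R$, so what it misses is the case $N\ge2$. For finite exponents we also identify all functions that satisfy a Jensen-type inequality for every contraction (Theorem \ref{generator}).

We give three applications. The first returns to ``very'' convex functions. It characterizes the $\alpha,[a,b]$-concave stochastic orders of \citet{lp} in the way that \citet{rs} characterize increasing risk. The second determines all pairs $(p,q)$ for which the $K$-functional is an exact criterion: there are none beyond the four listed above. Counterexamples for some pairs with $p\ne q$ go back to \citet{sparr}. The case $1<p=q<\infty$, $p\neq2$, is posed as an open question in \citet[Section 2.9]{ameur14}. The third application concerns the exact interpolation functions of power $p$, whose study began with \citet{fl} and \citet{peetre}. They are the positive concave functions for $p=1$ and the positive operator monotone functions for $p=2$ \citep{fl,donoghue}. We represent them for every finite $p\ge1$, and we show that the two classical integral formulas do not exhaust them when $p\ne1,2$.

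The proof of Theorem \ref{main} tests an operator on finitely many functions at a time and then separates convex sets. For a single norm, this idea underlies the extension and factorization theorems of \citet{maurey} and \citet{hernandez}; see also \citet{pisier}. The point here is that, with several $L^p$ norms at once, the separating inequality can be minimized pointwise, and it then becomes a Jensen-type inequality between $|X|$ and $|Y|$.

Section 2 defines the test functions and states the general theorems. Section 3 contains the applications and Section 4 a summary. The general theorems are proved in the Appendix.

\section{The family of test functions}

Fix exponents $p_1,\dots,p_n\in[1,\infty]$. Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and let $w=(w_1,\dots,w_n):\Omega\to(0,\infty)^n$ be measurable. We write $L_i$ for the space of real measurable functions $U$ with $\|U\|_{L_i}:=\|w_iU\|_{p_i}<\infty$, and we put $\Sigma:=L_1+\dots+L_n$. A second $\sigma$-finite space $(\Omega',\mu')$, with weights $w'$ and the same exponents, defines $L_i'$ and $\Sigma'$. A \emph{contraction} is a linear map $T:\Sigma\to\Sigma'$ such that
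\[
\|TU\|_{L_i'}\le\|U\|_{L_i}\qquad\text{for all }U\in L_i,\ i=1,\dots,n.
\]
It is \emph{positive} if $U\ge0$ implies $TU\ge0$.

We denote the $\ell^p$ norm of $u\in\R^N$ by $|u|_p$. Put $[u]_p:=|u|_p^p$ for $p<\infty$. Put $[u]_\infty:=0$ if $|u|_\infty\le1$ and $[u]_\infty:=\infty$ otherwise.

\begin{definition}
Let $N\ge1$ and let $A\subset(\R^N)^n$ be non-empty, closed and convex. The test function of $A$ is
\[
\varphi_A(r):=\min_{(a_1,\dots,a_n)\in A}\ \sum_{i=1}^n[r_ia_i]_{p_i},\qquad r\in(0,\infty)^n,
\]
with $\varphi_A(0):=0$. For $Y\in\Sigma$ and $X\in\Sigma'$ we put
\[
I_A(Y):=\int_\Omega\varphi_A(|Y|w)\,d\mu,\qquad I_A(X):=\int_{\Omega'}\varphi_A(|X|w')\,d\mu'.
\]
\end{definition}

The value $+\infty$ is allowed. Blocks $a_i$ of different lengths are padded with zeros, and affine subspaces are always non-empty. The following lemma shows that $I_A$ is the value of a decomposition problem.

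\begin{lemma}\label{var}
The function $\varphi_A$ is Borel, and
\[
I_A(Y)=\min\Big\{\sum_{i=1}^n\int[w_iU_i]_{p_i}\,d\mu:\ U:\Omega\to(\R^N)^n\text{ measurable},\ U(\omega)\in Y(\omega)A\text{ a.e.}\Big\}.
\]
\end{lemma}

\begin{proof}
The function $(r,a)\mapsto\sum_i[r_ia_i]_{p_i}$ is lower semicontinuous on $(0,\infty)^n\times A$ and has compact sublevel sets in $a$. Hence $\varphi_A$ is Borel and there is a Borel minimizer $a(r)\in A$ \citep[Theorem 14.37]{rw}. Every admissible $U$ satisfies $\sum_i[w_iU_i]_{p_i}\ge\varphi_A(|Y|w)$ a.e. Equality holds for $U=Ya(|Y|w)$, with $U=0$ where $Y=0$.
\end{proof}

We write $U_{ij}$, $j=1,\dots,N$, for the coordinates of $U_i$. The $i$th integral in Lemma \ref{var} equals $\sum_j\|U_{ij}\|_{L_i}^{p_i}$ when $p_i<\infty$. When $p_i=\infty$ it imposes the constraints $\|U_{ij}\|_{L_i}\le1$.

We now state the main theorem, which is proved in the Appendix.

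\begin{theorem}\label{main}
Let $p_1,\dots,p_n\in[1,\infty]$, $Y\in\Sigma$ and $X\in\Sigma'$.

(i) There is a contraction $T$ with $TY=X$ if and only if $I_A(X)\le I_A(Y)$ for every $N$ and every affine subspace $A\subset(\R^N)^n$.

(ii) Suppose that $X,Y\ge0$. There is a positive contraction $T$ with $TY=X$ if and only if $I_A(X)\le I_A(Y)$ for every $N$ and every non-empty closed convex set $A\subset(\R^N)^n$.
\end{theorem}

\begin{remark}\label{complex}
(i) In part (ii) it is enough to take $N=1$. Indeed, $\varphi_A=\varphi_C$ for the closed convex set $C=\{s\in\R^n:\ s_i\ge|a_i|_{p_i}\ \forall i,\text{ for some }a\in A\}$.

(ii) Part (i) holds for complex scalars with the same real test functions. Multiplication by unimodular functions reduces the question to $X,Y\ge0$. The real part of a complex contraction is a real contraction. Conversely, the complexification of a real contraction is a contraction, because $|z|^p$ is a constant multiple of $\int_0^{2\pi}|\mathrm{Re}(e^{i\theta}z)|^p\,d\theta$ and $|z|=\sup_{\theta\in\mathbb Q}\mathrm{Re}(e^{i\theta}z)$.
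\end{remark}

A normed space $E\subset\Sigma$ is an \emph{exact interpolation space} if every contraction $T:\Sigma\to\Sigma$ maps $E$ into $E$ with norm at most $1$. Theorem \ref{main} immediately describes all such spaces.

\begin{corollary}
A normed space $E\subset\Sigma$ is an exact interpolation space if and only if it has the following property. Whenever $Y\in E$, $X\in\Sigma$, and $I_A(X)\le I_A(Y)$ for all affine subspaces $A$, we have $X\in E$ and $\|X\|_E\le\|Y\|_E$.
\end{corollary}

For finite exponents there are no other Jensen-type inequalities, provided that $A$ is allowed to be infinite-dimensional. This is also proved in the Appendix.

\begin{theorem}\label{generator}
Let $p_1,\dots,p_n\in[1,\infty)$ and $\Phi:(0,\infty)^n\to[0,\infty)$, and put $\Phi(0):=0$. The following are equivalent.

(a) For all $\sigma$-finite spaces, all weights, every contraction $T$ and every $Y\in\Sigma$,
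\begin{equation}\label{jensen}
\int\Phi(|TY|w')\,d\mu'\le\int\Phi(|Y|w)\,d\mu.
\end{equation}

(b) Inequality (\ref{jensen}) holds whenever $\Omega$ is finite and $(\Omega',\mu',w')=(\Omega,\mu,w)$.

(c) There are measures $\nu_1,\dots,\nu_n$ and an affine subspace $A\subset L^{p_1}(\nu_1)\times\dots\times L^{p_n}(\nu_n)$ such that
\[
\Phi(r)=\min_{a\in A}\sum_{i=1}^nr_i^{p_i}\|a_i\|_{p_i}^{p_i}\qquad\text{for all }r\in(0,\infty)^n.
\]
\end{theorem}

\section{Applications}

\subsection{Very convex functions and stochastic orders}

In this section $n=2$, $(p_1,p_2)=(p,\infty)$ with $1\le p<\infty$, the weights equal $1$, and both measures are probability measures. For a non-empty closed convex set $A$ and $x\ge0$ put
\begin{equation}\label{gA}
g_A(x):=\varphi_A(x,x)^{1/p}=\min\{|u|_p:\ (u,v)\in xA,\ |v|_\infty\le1\},
\end{equation}
where $\min\emptyset=\infty$. The set $\{(x,xa):x\ge0,\ a\in A\}$ is convex, so $g_A$ is convex. It is non-negative and vanishes at $0$, and it is lower semicontinuous because $A$ is closed. Thus $g_A$ is an increasing limit of finite non-negative convex functions that vanish at $0$. We write $\dist_p$ for distance in the norm $|\cdot|_p$.

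\begin{theorem}\label{orders}
Let $1\le p<\infty$ and let $X,Y$ be random variables in $L^p$.

(i) Suppose that $X,Y\ge0$. Then $X=TY$ for a positive operator $T$ that contracts $L^p$ and $L^\infty$ if and only if
\[
\E\,g(X)^p\le\E\,g(Y)^p\quad\text{for every convex }g:[0,\infty)\to[0,\infty)\text{ with }g(0)=0.
\]

(ii) $X=TY$ for a linear operator $T$ that contracts $L^p$ and $L^\infty$ if and only if
\[
\E\dist_p(Xe,B)^p\le\E\dist_p(Ye,B)^p
\]
for every $N$, every $e\in\R^N$, and every non-empty closed convex set $B=-B\subset\R^N$.
\end{theorem}

\begin{proof}
(i) If the inequalities hold, then monotone convergence extends them to every $g_A$, and Theorem \ref{main}(ii) provides $T$. Conversely, let $X=TY$. We may assume that $g(Y)\in L^p$. The function $g$ is the supremum of countably many functions $sx-t$ with $s,t\ge0$. For each of them, $Tg(Y)\ge sX-tT\one\ge sX-t$. Hence $0\le g(X)\le Tg(Y)$, and so $\|g(X)\|_p\le\|g(Y)\|_p$.

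(ii) Let $X=TY$. Suppose first that $B=\{y:|Sy|_\infty\le1\}$ for a matrix $S$. The affine subspace $A=\{(e-y,Sy):y\in\R^N\}$ satisfies $g_A(|x|)=\dist_p(xe,B)$, so Theorem \ref{main}(i) gives the inequality. A general $B$ is the intersection of a decreasing sequence of such sets, and monotone convergence applies.

Conversely, suppose that the inequalities hold. Let $A=a^0+A_0$, where $A_0$ is a linear subspace. For $m\ge1$ put $e_m=(m,0)\in\R\times\R^N$ and
\[
B_m=\{(mx,u):\ x\in\R,\ (u,v)\in xa^0+A_0\text{ for some }v\text{ with }|v|_\infty\le1\}.
\]
The set $B_m$ is a symmetric polyhedron, and in particular it is closed. Therefore
\[
\dist_p(xe_m,B_m)^p=\min\{m^p|x-x'|^p+|u|_p^p:\ (x',u)\in B_1\}
\]
increases to $g_A(|x|)^p$ as $m\to\infty$. It follows that $I_A(X)\le I_A(Y)$, and Theorem \ref{main}(i) provides $T$.
\end{proof}

\begin{remark}\label{boxes}
For $e_j,t_j\ge0$, the box $B=\prod_j[-t_je_j,t_je_j]$ gives the test function $\sum_je_j^p(|x|-t_j)_+^p$. By Taylor's formula, for an integer $p\ge2$, every $(p-1,0,b)$-convex function that vanishes at $0$ is a mixture of the functions $(x-t)_+^p$. Thus the inequality of \citet{light} is the case in which $B$ is a box and $T$ is the operator (\ref{rankone}). Such mixtures also occur in the interpolation of Orlicz spaces; see \citet{km}. Step 4 in the proof of Theorem \ref{classification} shows that for $p>1$ they do not suffice in either part of Theorem \ref{orders}.
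\end{remark}

Let $\alpha\ge1$ and let $Z_1,Z_2$ be lotteries with values in $[a,b]$. Following \citet{lp}, $Z_1$ dominates $Z_2$ in the \emph{$\alpha,[a,b]$-concave order} if $\E u(Z_1)\ge\E u(Z_2)$ for every increasing $u:[a,b]\to\R$ such that $(u(b)-u)^{1/\alpha}$ is convex. They give a sufficient integral condition for this order. Theorem \ref{orders} gives a necessary and sufficient condition in terms of the shortfalls from $b$.

\begin{corollary}
Let $\alpha\ge1$. Then $Z_1$ dominates $Z_2$ in the $\alpha,[a,b]$-concave order if and only if $b-Z_1=T(b-Z_2)$ for a positive operator $T$ that contracts $L^\alpha$ and $L^\infty$.
\end{corollary}

\begin{proof}
The functions $g(x)=(u(b)-u(b-x))^{1/\alpha}$ are exactly the non-negative convex functions on $[0,b-a]$ that vanish at $0$. Each is a bounded pointwise limit of Lipschitz functions of the same kind, and these have convex extensions to $[0,\infty)$. Now apply Theorem \ref{orders}(i) with $p=\alpha$.
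\end{proof}

\subsection{Exact Calder\'on couples}

Let $n=2$ and $(p_1,p_2)=(p,q)$, with arbitrary weights. Peetre's $K$-functional is
\[
K(t,Y):=\inf\{\|U\|_{L_1}+t\|V\|_{L_2}:\ Y=U+V\},\qquad t>0.
\]
We write $X\preceq_KY$ if $K(t,X)\le K(t,Y)$ for all $t>0$. This relation holds whenever $X=TY$ for a contraction $T$. We call $(L_1,L_2)$ an \emph{exact Calder\'on couple} if the converse holds for all $X,Y\in\Sigma$.

\begin{theorem}\label{classification}
Let $1\le p\le q\le\infty$. Every weighted couple with exponents $(p,q)$ is an exact Calder\'on couple if and only if
\[
(p,q)\in\{(1,1),\ (1,\infty),\ (2,2),\ (\infty,\infty)\}.
\]
For every other pair there is a counterexample on a space with at most five points.
\end{theorem}

As noted in the introduction, the four positive cases are known. We derive them from Theorem \ref{main}, which in particular gives a short new proof of Ameur's theorem for weighted $L^2$ spaces.

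\medskip
\begin{proof}
\emph{Step 1: notation.} Let $G(Y)$ be the closure of the set of pairs $(\alpha,\beta)$ for which $Y=U+V$ with $\|U\|_{L_1}\le\alpha$ and $\|V\|_{L_2}\le\beta$. This is a convex and upward closed subset of $[0,\infty)^2$. By separation, $X\preceq_KY$ if and only if $G(Y)\subset G(X)$.

Suppose that $q<\infty$. The image of $G(Y)$ under $(\alpha,\beta)\mapsto(\alpha^p,\beta^q)$ is also convex. By Lemma \ref{var}, the infimum of $\alpha^p+t\beta^q$ over $G(Y)$ is $I_{A_t}(Y)$, where $A_t=\{(a,t^{1/q}b):a+b=1\}\subset\R^2$. Hence
\begin{equation}\label{Kdom}
X\preceq_KY\iff I_{A_t}(X)\le I_{A_t}(Y)\quad\text{for all }t>0.
\end{equation}
For $\lambda>0$ put
\[
h_A(\lambda):=\min_{(a,b)\in A}\big(|a|_p^p+\lambda|b|_q^q\big),\qquad k(\lambda):=\min_{a+b=1}\big(|a|^p+\lambda|b|^q\big).
\]
Then $\varphi_A(r)=r_1^ph_A(r_2^q/r_1^p)$ and $h_{A_t}(\lambda)=k(t\lambda)$.

\emph{Step 2: the four positive cases.} Let $X\preceq_KY$ and let $A$ be an affine subspace. By Theorem \ref{main}, it suffices to show that $I_A(X)\le I_A(Y)$.

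When $q<\infty$, the functions $1$ and $\lambda$ are increasing limits of $k(t\lambda)$ and of $k(t\lambda)/t$. By (\ref{Kdom}), it is then enough to write $h_A$ as a positive mixture of $1$, $\lambda$ and the functions $k(t\lambda)$. For $(1,1)$ this is possible because $k(\lambda)=\min(1,\lambda)$ and $h_A$ is non-negative and concave.

For $(2,2)$ we have $k(\lambda)=\lambda/(1+\lambda)$. Write $A=a^0+A_0$, with $a^0$ orthogonal to the linear subspace $A_0$. Let $P$ be the orthogonal projection of $\R^N\times\R^N$ onto the second factor. Choose an orthonormal basis $(e_j)$ of $A_0$ with $\langle Pe_j,e_l\rangle=\beta_j\delta_{jl}$, where $0\le\beta_j\le1$, and put $\gamma_j=\langle Pa^0,e_j\rangle$. Minimizing $|z|_2^2+(\lambda-1)|Pz|_2^2$ over $z\in A$ coordinate by coordinate gives
\[
h_A(\lambda)=|a^0|_2^2+(\lambda-1)|Pa^0|_2^2-\sum_j\frac{(\lambda-1)^2\gamma_j^2}{1-\beta_j+\lambda\beta_j}.
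\]
If $\beta_j\in\{0,1\}$, then $Pe_j=\beta_je_j$ and so $\gamma_j=0$. For the other $j$ put $t_j=\beta_j/(1-\beta_j)$. Partial fractions give $h_A(\lambda)=c+c'\lambda+\sum_jc_jk(t_j\lambda)$ with $c_j\ge0$. Moreover, $c=h_A(0+)\ge0$ and $c'=\lim_{\lambda\to\infty}h_A(\lambda)/\lambda\ge0$.

For $(1,\infty)$ we have $\varphi_A(r)=(r_1/r_2)g_A(r_2)$, with $g_A$ as in (\ref{gA}). The function $g_A$ is an increasing limit of mixtures of the functions $(x-t)_+$, $t\ge0$. The claim follows because
\[
\int\frac{w_1}{w_2}(w_2|Y|-t)_+\,d\mu=\inf\{\alpha:(\alpha,t)\in G(Y)\}.
\]

For $(\infty,\infty)$, let $C$ be the set in Remark \ref{complex}(i). Then $\varphi_A(r)$ is $0$ if $(1/r_1,1/r_2)\in C$ and is $\infty$ otherwise. The set $C$ is the intersection of $[0,\infty)^2$ with countably many half-planes $\alpha s_1+\beta s_2\ge1$, where $\alpha,\beta\ge0$. Thus $I_A(Y)=0$ exactly when $|Y|\le\alpha/w_1+\beta/w_2$ a.e.\ for each of these pairs, that is, when they all lie in $G(Y)$. In that case they all lie in $G(X)$, and $I_A(X)=0$.

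\emph{Step 3: the other pairs with $q<\infty$.} Here $q>1$. For $\delta,\eta\in(0,1/4]$ put
\[
D_\delta^-h:=\frac{2h(1-\delta)-h(1-2\delta)-h(1)}{\delta^2},\qquad
D_\eta^+h:=\frac{2h(1+\eta)-h(1)-h(1+2\eta)}{\eta^2}.
\]
We claim that there is a constant $M=M(p,q)$ such that
\begin{equation}\label{harnack}
D_\delta^-h\le M\,D_\eta^+h\qquad\text{for }h=k(t\,\cdot),\text{ for all }t>0\text{ and }\delta,\eta\in(0,1/4].
\end{equation}
The two quotients are averages of $-h''$ over subintervals of $[1/2,1]$ and $[1,3/2]$. It is therefore enough to show that $-k''(\lambda)\le-Mk''(\tilde\lambda)$ for $\lambda\le\tilde\lambda\le3\lambda$, wherever these derivatives exist.

If $p=1$, then $k'(\lambda)=\min\{1,(q\lambda)^{-q/(q-1)}\}$, and $M=3^{1+q/(q-1)}$ works. If $p>1$, the minimizer in the definition of $k$ satisfies $a,b>0$ and $pa^{p-1}=\lambda qb^{q-1}$. Differentiation gives $k'=b^q$ and
\[
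-k''(\lambda)=\frac{q\,a\,b^q}{\lambda\,\big((p-1)b+(q-1)a\big)}.
\]
Since $a$ increases with $\lambda$, we have $b(\tilde\lambda)^{q-1}\ge b(\lambda)^{q-1}/3$. The bracket in the denominator lies in $[p-1,q-1]$. So $M=3^{1+q/(q-1)}(q-1)/(p-1)$ works, and (\ref{harnack}) is proved.

We now construct a test function that violates (\ref{harnack}). For $c>0$ let
\begin{equation}\label{bridge}
h_c(\lambda):=\min_{y\in\R}\Big\{\frac{|1+y|^p}{p}+\lambda\frac{|1-y|^q}{q}+c\,\psi(y,\lambda)\Big\},\qquad
\psi(y,\lambda):=\begin{cases}|y|^p&\text{if }p<2,\\ \lambda|y|^q&\text{if }p\ge2.\end{cases}
\end{equation}
This is $h_A$ for a line $A\subset\R^2\times\R^2$. The last term acts like the middle branch of a Wheatstone bridge that is balanced at $\lambda=1$. Put $\ell(\lambda)=1/p+\lambda/q$. Then
\[
h_c(\lambda)-\ell(\lambda)=\min_y\big\{(1-\lambda)y+R(y,\lambda)+c\,\psi(y,\lambda)\big\}\le0,
\]
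where $R\ge0$ by convexity, and $R(y,\lambda)=\frac12\big(p-1+\lambda(q-1)\big)y^2+O(|y|^3)$ as $y\to0$, locally uniformly in $\lambda$.

Suppose that $p<2$, and let $c<1/2$. The minimum over $y$ of $(1-\lambda)y+c|y|^p$ is a constant times $|\lambda-1|^{p/(p-1)}$ if $p>1$, and it is $0$ for $\lambda$ near $1$ if $p=1$. Hence
\begin{equation}\label{flat}
h_c(\lambda)=\ell(\lambda)+o\big((\lambda-1)^2\big)\qquad(\lambda\to1),
\end{equation}
and $D^+_\eta h_c\to0$ as $\eta\to0$. A small negative $y$ shows that $h_c(1/2)<\ell(1/2)$. Together with (\ref{flat}), this means that the concave function $h_c$ is not affine on $[1/2,1]$. Thus $D^-_{1/4}h_c>0$, and (\ref{harnack}) fails for $h_c$ when $\delta=1/4$ and $\eta$ is small.

Suppose that $p\ge2$, so that $q>2$ and $\psi=o(y^2)$. The minimizer in (\ref{bridge}) is unique and tends to $0$ as $\lambda\to1$. Therefore, for every $c$,
\begin{equation}\label{curved}
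h_c(\lambda)=\ell(\lambda)-\frac{(\lambda-1)^2}{2(p+q-2)}+o\big((\lambda-1)^2\big)\qquad(\lambda\to1),
\end{equation}
and $D^-_\delta h_c\to1/(p+q-2)$ as $\delta\to0$. As $c\to\infty$ we have $h_c\to\ell$ pointwise, so $D^+_{1/4}h_c\to0$. Thus, for every large $c$, (\ref{harnack}) fails for $h_c$ when $\eta=1/4$ and $\delta$ is small.

In both cases, write $MD_\eta^+h-D_\delta^-h=\sum_jm_jh(\lambda_j)$, with at most five terms and $m_j\ne0$. Give the point $j$ mass $|m_j|$ and weights $(1,\lambda_j^{1/q})$. Let $Y$ and $X$ be the indicators of $\{j:m_j>0\}$ and $\{j:m_j<0\}$. Then $I_A(Y)-I_A(X)=\sum_jm_jh_A(\lambda_j)$ for every $A$. By (\ref{Kdom}) and (\ref{harnack}), $X\preceq_KY$. However, $I_A(X)>I_A(Y)$ for the line that defines $h_c$. By Theorem \ref{main}, no contraction maps $Y$ to $X$.

\emph{Step 4: $1<p<\infty$ and $q=\infty$.} Take unit weights. Let $A$ be the line with first block $a$ and second block $(a-1,(a-2)/4)$, where $a\in\R$. By (\ref{gA}),
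\[
g_A(x)=\min\{|u|:\ |u-x|\le1,\ |u-2x|\le4\}=\max(x-1,\,2x-4)\qquad\text{for }1\le x\le5.
\]
Put $s=\min(p,2)>1$. There is a constant $C>0$ such that every function $f(x)=(x-t)_+^p$, $t\ge0$, satisfies
\begin{equation}\label{kink}
f(3+\delta)+f(3-\delta)\le2f(3)+C\delta^sf(5)\qquad\text{for }0<\delta\le1.
\end{equation}
Indeed, the left side vanishes if $t\ge4$. If $t<4$, then $f(5)\ge1$ and $f'$ is H\"older continuous of order $s-1$ on $[2,4]$, uniformly in $t$. For $f=g_A^p$, however, $f(3+\delta)+f(3-\delta)-2f(3)\ge p2^{p-1}\delta$ and $f(5)=6^p$. So (\ref{kink}) fails for this $f$ when $\delta$ is small.

Fix such a $\delta$. Take four points with probabilities proportional to $1,1,2,C\delta^s$, and let $X=(3+\delta,3-\delta,0,0)$ and $Y=(0,0,3,5)$. Since $K(\tau,Y)=\inf_{t\ge0}\{\|(|Y|-t)_+\|_p+\tau t\}$, inequality (\ref{kink}) gives $X\preceq_KY$. But $I_A(X)>I_A(Y)$, so no contraction maps $Y$ to $X$.
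\end{proof}

\begin{remark}
\citet{ameur14} phrases his question in terms of norms: must every exact interpolation norm be monotone with respect to $\preceq_K$? The examples above answer this as well. On these finite spaces, the least $m\ge0$ such that $Z=mTY$ for a contraction $T$ is an exact interpolation norm of $Z$. It is at most $1$ at $Y$ and, by compactness, greater than $1$ at $X$. By Remark \ref{complex}(ii), the same holds for complex scalars.
\end{remark}

\subsection{Interpolation functions of power $p$}

Let $1\le p<\infty$. A function $h:(0,\infty)\to(0,\infty)$ is an \emph{exact interpolation function of power $p$} if it is Borel and, for every $\sigma$-finite measure $\mu$ and every weight $v>0$, each linear operator that contracts $L^p(d\mu)$ and $L^p(v\,d\mu)$ also contracts $L^p(h(v)\,d\mu)$. We denote this class by $\mathcal I(p)$. Since $\mathcal I(2)$ consists of the positive operator monotone functions, $\mathcal I(p)$ is their natural counterpart on $L^p$.

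For $p>1$ there are two classical subclasses, which come from the $K$-method and from the method of \citet{fl}; see \citet[Section 6]{ameur14}. The classes $\mathcal K(p)$ and $\mathcal J(p)$ consist of the functions given, respectively, by
\[
h(\lambda)=\int_{[0,\infty]}\frac{k(t\lambda)}{k(t)}\,d\rho(t)\qquad\text{and}\qquad
h(\lambda)^{-\frac1{p-1}}=\int_{[0,1]}(1-s+s\lambda)^{-\frac1{p-1}}\,d\rho(s).
\]
Here $\rho$ is a finite non-zero positive measure and $k$ is the function of Section 3.2 with $q=p$. The first integrand is read as $\lambda$ at $t=0$ and as $1$ at $t=\infty$. Both classes equal $\mathcal I(2)$ when $p=2$.

\begin{theorem}\label{loewner}
Let $1\le p<\infty$.

(i) A function $h:(0,\infty)\to(0,\infty)$ belongs to $\mathcal I(p)$ if and only if there are measures $\nu_1,\nu_2$ and an affine subspace $A\subset L^p(\nu_1)\times L^p(\nu_2)$ such that
\begin{equation}\label{rep}
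h(\lambda)=\min_{(a,b)\in A}\big(\|a\|_p^p+\lambda\|b\|_p^p\big)\qquad\text{for all }\lambda>0.
\end{equation}

(ii) If $p\ne1,2$, then $\mathcal I(p)$ contains a function that lies in neither $\mathcal K(p)$ nor $\mathcal J(p)$.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{generator} to $\Phi(r_1,r_2)=r_1^ph(r_2^p/r_1^p)$. Condition (c) is (\ref{rep}). Condition (a), with weights $(1,v^{1/p})$, gives $h\in\mathcal I(p)$. If $h\in\mathcal I(p)$, then condition (b) follows by using the measure $w_1^p\,d\mu$ and the weight $v=(w_2/w_1)^p$.

(ii) Take $q=p$ in (\ref{bridge}). By part (i), $h_c\in\mathcal I(p)$. Every member of $\mathcal K(p)$ satisfies the inequality in (\ref{harnack}). Hence $h_c\notin\mathcal K(p)$ for all small $c$ if $p<2$, and for all large $c$ if $p>2$.

Suppose that $h_c\in\mathcal J(p)$ along a sequence with $c\to0$ if $p<2$, or with $c\to\infty$ if $p>2$. The functions $h_c^{-1/(p-1)}$ extend holomorphically to $\{\mathrm{Re}\,z>1/2\}$. They are uniformly bounded there, because $h_c(1)=2/p$ does not depend on $c$. On $(0,\infty)$ the functions $h_c$ converge pointwise to a positive function $h_*$. By Vitali's theorem, $h_c''(1)\to h_*''(1)$.

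If $p<2$, then $h_*$ is given by (\ref{bridge}) with $c=0$. It has the expansion (\ref{curved}), so $h_*''(1)=-1/(2p-2)$, whereas $h_c''(1)=0$ by (\ref{flat}). If $p>2$, then $h_*=\ell$ is affine, whereas $h_c''(1)=-1/(2p-2)$ by (\ref{curved}). Either case is a contradiction.
\end{proof}

\begin{remark}
Let $p>1$, let $(a_\lambda,b_\lambda)$ be the minimizer in (\ref{rep}), and write $x^{\langle p-1\rangle}=|x|^{p-1}\operatorname{sign}x$. The first-order condition gives
\[
h(\lambda)=\int a_\lambda^{\langle p-1\rangle}a_\tau\,d\nu_1+\lambda\int b_\lambda^{\langle p-1\rangle}b_\tau\,d\nu_2\qquad\text{for all }\lambda,\tau>0.
\]
For $p=2$, exchanging $\lambda$ and $\tau$ and subtracting yields $(h(\lambda)-h(\tau))/(\lambda-\tau)=\langle b_\lambda,b_\tau\rangle$. So (\ref{rep}) is an $L^p$ form of the positivity of L\"owner's kernel.
\end{remark}

\section{Summary}

The existence of a linear operator that contracts several weighted $L^p$ norms and maps one given function to another is equivalent to a family of Jensen-type inequalities. Affine subspaces index the inequalities for general operators, and convex sets index them for positive operators. For two norms, the $K$-functional accounts for the whole family at exactly four pairs of exponents. For the other pairs, we have not determined the best constant that is lost by using the $K$-functional alone.

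\section{Appendix}

The unit ball of $L^1$ need not be weakly compact, so we use a substitute for weak limits. The idea of discarding the singular part of a weak$^*$ limit is that of \citet{bl}.

By $\sigma$-finiteness there is a function $d>0$ in $L^1(\mu')$ with $d/w_i'\in L^{p_i^*}(\mu')$ for every $i$, where $p_i^*$ is the conjugate exponent. Let $\sigma$ be the finite measure with density $d$ with respect to $\mu'$. By H\"older's inequality, every $L_i'$ embeds continuously in $L^1(\sigma)$.

\begin{lemma}\label{limit}
Let $\mathcal U$ be an ultrafilter on an index set. There is a positive linear map $\Lim$ from bounded families $(V^\alpha)$ in $L^1(\sigma)$ to $L^1(\sigma)$ with the following properties. It sends a constant family to its value. It agrees on families that coincide on a set in $\mathcal U$. For every $i$,
\[
\|\Lim V^\alpha\|_{L_i'}\le\lim_{\mathcal U}\|V^\alpha\|_{L_i'}.
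\]
\end{lemma}

\begin{proof}
Define $\xi\in L^\infty(\sigma)^*$ by $\xi(g)=\lim_{\mathcal U}\int V^\alpha g\,d\sigma$. By the theorem of \citet{yh}, there is a unique decomposition $\xi(g)=\int Vg\,d\sigma+\xi_s(g)$ with $V\in L^1(\sigma)$ and $\xi_s$ singular. Singularity means that there are sets $E_m\uparrow\Omega'$ with $\xi_s(g\one_{E_m})=0$ for all $g$ and $m$. The map $\xi\mapsto V$ is linear and positive. Put $\Lim V^\alpha:=V$.

Only the norm bound needs proof. Assume that $c:=\lim_{\mathcal U}\|V^\alpha\|_{L_i'}$ is finite. Let $H\ge0$ belong to $L^{p_i^*}(\mu')$ and put $g_m=\operatorname{sign}(V)\min(Hw_i'/d,\,m)\one_{E_m}$. H\"older's inequality gives $\int Vg_m\,d\sigma=\xi(g_m)\le c\|H\|_{p_i^*}$. By monotone convergence, $\int|V|w_i'H\,d\mu'\le c\|H\|_{p_i^*}$. Since $H$ is arbitrary, $\|V\|_{L_i'}\le c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We treat the two parts together.

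\emph{Necessity.} Let $X=TY$. We may assume that $I_A(Y)<\infty$. Let $U$ attain the minimum in Lemma \ref{var}. Then $U_{ij}\in L_i$, and we put $V_{ij}=TU_{ij}$.

In part (i), $A$ is defined by finitely many linear equations $l(a)=c$. Each gives $l(U)=cY$ a.e., and applying $T$ gives $l(V)=cX$ a.e. In part (ii), $A$ is defined by countably many linear inequalities $l(a)\ge c$. Each gives $l(U)\ge cY$ a.e., and positivity gives $l(V)\ge cX$ a.e. In both cases $V\one_{\{X\ne0\}}\in XA$ a.e. By Lemma \ref{var} and the contraction property,
\[
I_A(X)\le\sum_i\int[w_i'V_i]_{p_i}\,d\mu'\le\sum_i\int[w_iU_i]_{p_i}\,d\mu=I_A(Y).
\]

\emph{Sufficiency.} If $Y=0$, then the singletons $A=\{(t,\dots,t)\}\subset\R^n$ with $t\to\infty$ show that $X=0$, and we take $T=0$. Assume from now on that $Y\ne0$.

\emph{Step 1: finitely many functions.} Let $\varepsilon>0$, and let $U_{ij}\in L_i$ satisfy $\|U_{ij}\|_{L_i}\le1$ for $i\le n$ and $j\le N$. We claim that there are $V_{ij}\in L_i'$ with $\|V_{ij}\|_{L_i'}\le1+\varepsilon$ such that, for all real $c$ and $c_{ij}$,
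\begin{equation}\label{relations}
cY+\sum_{i,j}c_{ij}U_{ij}=0\ \text{ a.e.}\quad\Longrightarrow\quad cX+\sum_{i,j}c_{ij}V_{ij}=0\ \text{ a.e.}
\end{equation}
In part (ii) we claim that (\ref{relations}) also holds with $\ge$ in place of $=$ on both sides.

Consider the essential range of $(Y,U)$ in $\R\times(\R^N)^n$. Let $W$ be its linear span in part (i), and the closed convex cone that it generates in part (ii). Then $(Y,U)\in W$ a.e. Put
\[
A:=\{a:(1,a)\in W\}.
\]
We have $U/Y\in A$ a.e.\ on $\{Y\ne0\}$, so $A$ is non-empty. It is an affine subspace in part (i) and a closed convex set in part (ii). A relation on the left of (\ref{relations}) holds on the essential range of $(Y,U)$, and hence on $W$. If $V\in XA$ a.e., then $(X,V)\in W$ a.e., so $V$ satisfies (\ref{relations}), including its version with $\ge$ in part (ii). It remains to find such a $V$ with the required norms.

Let $J=\{(i,j):p_i<\infty\}$. Let $\mathcal V$ be the convex set of all $V$ such that $V\in XA$ a.e., $V_{ij}\in L_i'$ for all $(i,j)$, and $\|V_{ij}\|_{L_i'}\le1$ for $(i,j)\notin J$. For $\theta\in(0,\infty)^J$, let $D_\theta$ be the diagonal map that multiplies the coordinate $(i,j)\in J$ by $\theta_{ij}^{1/p_i}$ and fixes the other coordinates. Then $D_\theta U\one_{\{Y\ne0\}}\in YD_\theta A$ a.e. The hypothesis, applied to $D_\theta A$, and Lemma \ref{var} give
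\[
I_{D_\theta A}(X)\le I_{D_\theta A}(Y)\le\sum_J\theta_{ij}.
\]
Apply $D_\theta^{-1}$ to the minimizer for $I_{D_\theta A}(X)$ in Lemma \ref{var}. This shows that
\begin{equation}\label{average}
\text{for every }\theta\in(0,\infty)^J\text{ there is }V\in\mathcal V\text{ with }\sum_J\theta_{ij}\|V_{ij}\|_{L_i'}^{p_i}\le\sum_J\theta_{ij}.
\end{equation}
In particular $\mathcal V$ is non-empty, which proves the claim if $J$ is empty. Otherwise let
\[
Q:=\{z\in\R^J:\ \text{there is }V\in\mathcal V\text{ with }z_{ij}\ge\|V_{ij}\|_{L_i'}^{p_i}\text{ for all }(i,j)\in J\}.
\]
This is a non-empty, convex and upward closed subset of $[0,\infty)^J$. Suppose that $(1,\dots,1)$ is not in its closure. Then there are $\theta\in[0,\infty)^J$ and $\delta>0$ with $\langle\theta,z\rangle\ge\sum_J\theta_{ij}+\delta$ on $Q$. Adding $\delta/(2|J|)$ to every coordinate of $\theta$ produces a strictly positive vector that contradicts (\ref{average}). Hence $(1,\dots,1)$ is in the closure of $Q$, and the claim follows.

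\emph{Step 2: passage to the limit.} Consider the indices $\alpha=(F_1,\dots,F_n,\varepsilon)$, where $F_i$ is a finite subset of the unit ball of $L_i$ and $0<\varepsilon\le1$. Direct them by enlarging the sets and decreasing $\varepsilon$. Let $\mathcal U$ be an ultrafilter that contains all tails.

For each $\alpha$, apply Step 1 to the sets $F_i$, padded with zeros to a common length. Let $V_i^\alpha(U)$ be the function that corresponds to $U\in F_i$, and put $V_i^\alpha(U)=0$ if $U\notin F_i$. For $U$ in the unit ball of $L_i$ define $S_i(U):=\Lim V_i^\alpha(U)$. By Lemma \ref{limit}, $\|S_i(U)\|_{L_i'}\le1$.

Let $U_1,\dots,U_m$ lie in the unit balls of $L_{i_1},\dots,L_{i_m}$. For all $\alpha$ in some tail we have $U_l\in F_{i_l}$ for every $l$. Hence (\ref{relations}) and Lemma \ref{limit} give
\[
cY+\sum_lc_lU_l=0\quad\Longrightarrow\quad cX+\sum_lc_lS_{i_l}(U_l)=0,
\]
and in part (ii) the same holds with $\ge$. Every element of $\Sigma$ has the form $\sum_lc_lU_l$. The case $c=0$ shows that
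\[
T\Big(\sum_lc_lU_l\Big):=\sum_lc_lS_{i_l}(U_l)
\]
is a well-defined linear map, and that it is positive in part (ii). It maps the unit ball of $L_i$ into that of $L_i'$, so it is a contraction. Finally, since $Y\in\Sigma$, the case $c=-1$ gives $TY=X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generator}]
Clearly (a) implies (b).

\emph{(b) implies (c).} The test functions of finite-dimensional affine subspaces are finite, and they form a convex cone. Sums correspond to products of subspaces, and multiplication by $t>0$ corresponds to multiplying the $i$th block by $t^{1/p_i}$.

Suppose that $\Phi$ is not in the closure of this cone in the topology of pointwise convergence. By the Hahn--Banach theorem there are finitely many points $r^j\in(0,\infty)^n$ and numbers $m_j\ne0$ such that
\[
\sum_jm_j\Phi(r^j)<0\le\sum_jm_j\varphi_A(r^j)\qquad\text{for every affine subspace }A.
\]
Give the point $j$ mass $|m_j|$ and weights $r^j$. Let $Y$ and $X$ be the indicators of $\{j:m_j>0\}$ and $\{j:m_j<0\}$. By the second inequality and Theorem \ref{main}, $X=TY$ for a contraction $T$. The first inequality then contradicts (b).

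Thus $\Phi=\lim_{\mathcal U}\varphi_{A_\alpha}$ pointwise, for some affine subspaces $A_\alpha\subset(\R^{N_\alpha})^n$ and some ultrafilter $\mathcal U$. An ultraproduct of $L^p$ spaces with $p<\infty$ is isometric to an $L^p$ space \citep{dk}. We may therefore identify the ultraproduct of the spaces $(\R^{N_\alpha},|\cdot|_{p_i})$ with a space $L^{p_i}(\nu_i)$.

Let $a^\alpha(r)\in A_\alpha$ be a minimizer for $\varphi_{A_\alpha}(r)$. For fixed $r$ its blocks have bounded norms on a set of indices in $\mathcal U$, so it defines a point $a(r)\in\prod_iL^{p_i}(\nu_i)$. Let $A$ be the affine hull of these points. Every $a\in A$ is represented by points $a^\alpha\in A_\alpha$, and hence
\[
\sum_ir_i^{p_i}\|a_i\|_{p_i}^{p_i}=\lim_{\mathcal U}\sum_ir_i^{p_i}|a_i^\alpha|_{p_i}^{p_i}\ge\lim_{\mathcal U}\varphi_{A_\alpha}(r)=\Phi(r).
\]
Equality holds for $a=a(r)$, which proves (c).

\emph{(c) implies (a).} The function $\Phi$ is finite and concave in the variables $r_i^{p_i}$, so it is continuous on $(0,\infty)^n$. Choose sets $E_m\uparrow\{Y\ne0\}$ of finite measure such that $|Y|w\in[1/m,m]^n$ on $E_m$.

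Fix $m$ and $\varepsilon>0$. By compactness there are a finite measurable partition $(F_l)$ of $E_m$ and points $a^l\in A$ such that
\[
\sum_i(|Y|w_i)^{p_i}\|a_i^l\|_{p_i}^{p_i}\le\Phi(|Y|w)+\varepsilon\qquad\text{on }F_l.
\]
Each $Y\one_{F_l}$ belongs to every $L_i$. Put $Z_l=T(Y\one_{F_l})$ and $Z=\sum_lZ_l=T(Y\one_{E_m})$. Where $Z\ne0$, the affine combination $\sum_l(Z_l/Z)a^l$ lies in $A$. The finitely many functions $a_i^l$ have $\sigma$-finite supports, so Fubini's theorem and the contraction property give
\begin{align*}
\int\Phi(|Z|w')\,d\mu'
&\le\sum_i\int\Big\|\sum_la_i^l(s)Z_l\Big\|_{L_i'}^{p_i}\,d\nu_i(s)
\le\sum_i\int\Big\|\sum_la_i^l(s)Y\one_{F_l}\Big\|_{L_i}^{p_i}\,d\nu_i(s)\\
&\le\int\Phi(|Y|w)\,d\mu+\varepsilon\mu(E_m).
\end{align*}
Let $\varepsilon\to0$. Now write $Y=\sum_iY_i$ with $Y_i\in L_i$. Since the exponents are finite, $Y_i\one_{\{Y\ne0\}\setminus E_m}\to0$ in $L_i$. Hence $T(Y\one_{E_m})\to TY$ a.e.\ along a subsequence, and Fatou's lemma gives (\ref{jensen}).
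\end{proof}

\end{document}
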